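\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\setlist[enumerate]{label=(\roman*)}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\tp}{^{\top}}
\newcommand{\E}{\mathbb E}
\newcommand{\Risk}{\mathcal R}
\newcommand{\Att}{\mathcal A}
\newcommand{\Dir}{\mathcal V}
\newcommand{\ee}{\mathrm e}
\DeclareMathOperator{\tr}{tr}

\title{The Price of Kalman Filter Recovery\\ under Sparse Integrity Attacks on Homogeneous Sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear Gaussian process is observed by $m$ homogeneous sensors. An attacker who sees the whole measurement record chooses $p$ sensors and rewrites their data, where $1\le p<m/2$. Han, Mo and Xie gave an estimator that suffers bounded damage under such attacks and, with a tunable probability, equals the Kalman filter when there is no attack. We determine how small the error under attack can be. Among all estimators that equal the Kalman filter with probability at least $1-\delta$, where $0<\delta\le1/2$, we find the least worst-case mean square error up to universal constant factors. The answer is expressed through Riccati recursions and holds for every plant, state dimension and time instant. It is attained by an explicit estimator whose fusion step is polynomial in $m$ and exponential in the state dimension $n$. A fusion step polynomial in both loses at most a further factor of order $n$. For a scalar random walk with process variance $1/m$ and $p=m/4$, the optimal steady-state error at fixed $\delta$ is of order $m^{-1/2}$, while that of the earlier estimator is at least $1/12$ for every tuning.
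\end{abstract}

\section{Introduction}

An estimator in a networked control system has two duties. Most of the time its sensors are honest, and the operator wants the Kalman estimate. Occasionally some sensors are in hostile hands, and the estimate must remain usable. The Kalman filter itself fails the second duty, because a single sensor can move a linear estimate anywhere.

Han, Mo and Xie~\cite{HMX} studied this conflict for $m$ homogeneous sensors, $p$ of which are compromised. They wrote the Kalman estimate as an average of local estimates and replaced the average by an $L_1$-regularized least squares fit. They proved that this estimator is robust, meaning that the damage is finite, if $2p<m$, and that it is not robust if $2p>m$. They also bounded the damage and gave a condition for the output to equal the Kalman estimate. These results concern one estimator and leave open how small the error could be. Here we answer the following question, up to universal constants.
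\begin{quote}
\emph{If an estimator must return the Kalman estimate with probability at least $1-\delta$ when there is no attack, what is the least mean square error it can guarantee under attack?}
\end{quote}

\emph{Related Work}: Robustness conditions for general convex estimators are given in~\cite{HMX2}. The decomposition of~\cite{HMX} has been extended to heterogeneous sensors~\cite{LMG}, to sparsely detectable systems~\cite{LM} and to asynchronous sampling~\cite{LNTMJ}. These three papers are the closest to ours. They obtain Kalman recovery together with an error bound under attack, but to our knowledge no matching lower bound on the error is known. Optimality has been established for other criteria. Mishra et al.~\cite{Mishra} treat the time-averaged error against a causal attacker. Ren et al.\ treat error exponents for a static state~\cite{RMCJ}, and the tradeoff between security and efficiency in binary hypothesis testing~\cite{RYM}.

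In statistics, the theory begun by Huber~\cite{Huber} now gives minimax rates for a contaminated Gaussian mean~\cite{CGR,MZ}, including constrained means, anisotropic noise and contamination near one half~\cite{PN,Hammami}. Robust approximation of a posterior mean is studied in~\cite{CDMM}, and the sensitivity of accurate mean estimators in~\cite{IKMS}. Our problem has two further features. Agreement with the optimal estimator must be exact at a prescribed confidence. Also, the state is observed indirectly, so one must decide which statistics to fuse. Section~\ref{sec:example} shows that applying any translation invariant mean estimator to the local estimates of~\cite{HMX} can lose an unbounded factor.

Several of our tools are borrowed. Combining scalar location estimates over many directions is standard~\cite{LuM,MZ}. The duality between a regularized linear estimate and a least favorable Gaussian model follows~\cite{JN}; see~\cite{ZLHM} for linear filters under energy-bounded perturbations. The reduction from $m$ to $m-2p$ samples appears in~\cite{PN}. The other lower bounds use two-point coupling, as in~\cite{CGR}, and the second moment method for sparse alternatives~\cite{Baraud}.

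Our contribution is the complete tradeoff. Let $P_\sigma$ be the error covariance, at the time considered, of the Kalman filter for a single sensor whose noise covariance is multiplied by $\sigma$. For $1\le p<m/2$ and $0<\delta\le1/2$ put
\begin{equation}\label{eq:par}
\begin{gathered}
\alpha=\frac pm,\qquad s=m-2p,\qquad \gamma=\Phi^{-1}\Big(\frac12+\alpha\Big),\qquad t=\log\frac1\delta,\qquad \nu=\frac{tm}{p^2},\\
\lambda=\Big(\log(\ee+\nu)+\frac tp\Big)^{1/2},\qquad \eta=\alpha\lambda,\qquad \tau=\frac{\eta^2}{t},
\end{gathered}
\end{equation}
where $\Phi$ is the standard normal distribution function, and define
\begin{equation}\label{eq:VT}
V=\max\sum_{j=1}^n u_j\tp P_{1/s+\sigma_j}u_j,\qquad
T=t\,\norm{P_{1/m+\tau}-P_{1/m}}.
\end{equation}
The maximum is over orthonormal bases $(u_j)$ of $\mathbb R^n$ and numbers $\sigma_j\ge0$ with $\sum_j\sigma_j=\gamma^2$. Theorem~\ref{thm:main} states that, against an attacker who sees the whole record, \emph{the answer to the question is $V+T$ up to universal constant factors}. Every estimator pays $V$, and $T$ is the price of recovering the Kalman filter. Thus, under the same condition $2p<m$ as in~\cite{HMX}, finite damage is strengthened to an error of optimal order.

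Section~\ref{sec:setup} describes the model and the estimator. Section~\ref{sec:robust} establishes robustness, and Section~\ref{sec:perf} proves the matching bounds. Section~\ref{sec:example} compares the result with earlier estimators, and Section~\ref{sec:end} concludes.

\textit{Notations}: $\norm{\cdot}$ is the Euclidean norm of a vector or the spectral norm of a matrix, and $\norm{\cdot}_F$ is the Frobenius norm. For a random variable or vector, $\norm{X}_{L^q}=(\E\norm X^q)^{1/q}$. A bar denotes the average over the $m$ sensors, and $a_+=\max(a,0)$. We write $a\lesssim b$ if $a\le cb$ for a numerical constant $c$ that depends on no parameter of the problem, and $a\asymp b$ if also $b\lesssim a$.

\section{Problem Setup}\label{sec:setup}

\subsection{System Model}
The plant and the sensors obey
\[
x(k+1)=Ax(k)+w(k),\qquad y_i(k)=Cx(k)+\varepsilon_i(k),\qquad i=1,\dots,m,
\]
with $x(k)\in\mathbb R^n$. The vectors $x(0)\sim\mathcal N(0,\Sigma_0)$, $w(k)\sim\mathcal N(0,Q)$ and $\varepsilon_i(k)\sim\mathcal N(0,R)$ are independent, and $R\succ0$. A known initial mean can be subtracted. No stability, observability or controllability is assumed.

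Fix a time $k$ and write $x=x(k)$. Let $y_i$ be the stacked record of $R^{-1/2}y_i(0),\dots,R^{-1/2}y_i(k)$, and let $y=(y_1,\dots,y_m)$. Whitening the initial state and the process noise gives known matrices $B,H$ such that
\begin{equation}\label{eq:model}
x=B\xi,\qquad y_i=H\xi+\varepsilon_i,
\end{equation}
where $\xi,\varepsilon_1,\dots,\varepsilon_m$ are independent standard Gaussian vectors. For $\sigma>0$ let
\[
K_\sigma=BH\tp(HH\tp+\sigma I)^{-1},\qquad P_\sigma=BB\tp-K_\sigma HB\tp .
\]
Then $K_\sigma y_i$ is the output at time $k$ of the Kalman filter that is designed for one sensor with noise covariance $\sigma R$ and is run on sensor $i$. The matrix $P_\sigma$ comes from the Riccati recursion of that filter. We abbreviate
\[
K=K_{1/m},\qquad P=P_{1/m},\qquad S=HH\tp+I/m,\qquad \Delta(L)=(K-L)S^{1/2}.
\]
We have $\bar y\sim\mathcal N(0,S)$. The Kalman estimate from all sensors is $\E[x\mid y]=K\bar y$, with error covariance $P$. The vectors $Ky_i$ are the local estimates of~\cite{HMX}, where the filter is taken in steady state.

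\subsection{Attack Model}
A $(p,m)$-sparse attack replaces $y$ by an element of
\[
\Att(y)=\{z=(z_1,\dots,z_m): z_i\ne y_i\text{ for at most $p$ indices } i\}.
\]
The compromised set is thus the same at all times $0,\dots,k$. The bound $p$ is known. An estimator is any Borel map $g$ from the received records $z$ to $\mathbb R^n$.

\begin{definition}[Robustness~\cite{HMX}]
An estimator $g$ is robust if $\sup_{z\in\Att(y)}\norm{g(z)-g(y)}<\infty$ for every $y$.
\end{definition}

\begin{definition}[Recovery and risk]
An estimator $g$ is $\delta$-recovering if $\Pr(g(y)=K\bar y)\ge1-\delta$. Its risk is
\[
\Risk(g)=\E\sup_{z\in\Att(y)}\norm{g(z)-x}^2 .
\]
The infimum of $\Risk(g)$ over all $\delta$-recovering estimators is denoted by $\Risk^*(\delta)$.
\end{definition}

The supremum is universally measurable, so the risk is well defined. Taking $z=y$ shows that $\Risk(g)\ge\tr P$.

\begin{remark}
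As in the definition of robustness, the supremum is taken after the noise is drawn. The attacker may therefore use the whole record up to time $k$ to choose both the sensors and the false data. Our upper bounds hold for every weaker attacker as well. Our lower bounds are for this attacker.
\end{remark}

\subsection{A Robust Estimator}
Except in Theorem~\ref{thm:nec}, we assume $1\le p<m/2$ and $0<\delta\le1/2$, and we use \eqref{eq:par} and \eqref{eq:VT}.

\emph{Local estimates.} Take a maximizer $(u_j,\sigma_j)$ in \eqref{eq:VT} and set
\[
L_1=\sum_{j=1}^n u_ju_j\tp K_{1/s+\sigma_j}.
\]
Let $\Pi$ be the orthogonal projection onto the span of the left singular vectors of $\Delta(L_1)$ whose squared singular values exceed $\norm{\Delta(L_1)}_F^2/t$. Set
\[
L_2=\begin{cases}K,&\nu\ge1,\\ \Pi K_{1/m+\tau}+(I-\Pi)L_1,&\nu<1.\end{cases}
\]
The fusion center uses only the three vectors $Kz_i,L_1z_i,L_2z_i\in\mathbb R^n$ from sensor $i$.

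\emph{Scalar statistics.} Let $\psi_\rho(\theta)=\max(-\rho,\min(\theta,\rho))$. For $\rho>0$, the Huber location $\mu_\rho(u)$ of $u\in\mathbb R^m$ is the midpoint of the compact interval of roots $\mu$ of $\sum_i\psi_\rho(u_i-\mu)=0$. Adding a constant to all entries of $u$ adds the same constant to $\mu_\rho(u)$. The estimator of~\cite{HMX} is this statistic applied to each coordinate of the vectors $Kz_i$. We also need
\[
d_\rho(u)=\Big|\frac1m\sum_i\psi_\rho(u_i)\Big|+\Big(\frac1m\sum_i\abs{u_i}-\frac\rho8\Big)_+ .
\]

\emph{Directions.} Fix a finite set $\Dir=-\Dir$ of unit vectors and a number $\kappa\ge1$ such that $\norm u\le\kappa\max_{v\in\Dir}v\tp u$ for all $u\in\mathbb R^n$. A symmetrized $1/2$-net of the sphere gives $\kappa=2$ with $\abs\Dir\le2\cdot5^n$. The coordinate directions give $\kappa=\sqrt n$ with $\abs\Dir=2n$. For a tuple $e=(e_1,\dots,e_m)$ of vectors in $\mathbb R^n$, let
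\[
\Lambda_\rho(e)=\max_{v\in\Dir}d_\rho(v\tp e_1,\dots,v\tp e_m).
\]

\emph{Fusion.} Put $\rho_1=8\norm{L_1}$ and $\rho_2=16\lambda\norm{L_2}$. The fallback estimate $\hat x_H(z)$ is the solution of least norm of the linear program
\begin{equation}\label{eq:lp}
\min_{\theta\in\mathbb R^n}\ \max_{v\in\Dir}\ \abs{v\tp\theta-\mu_{\rho_1}(v\tp L_1z_1,\dots,v\tp L_1z_m)},
\end{equation}
with $\hat x_H=0$ if $L_1=0$. The test statistic is
\[
\Psi(z)=\norm{K\bar z-L_2\bar z}+\Lambda_{\rho_2}\big((L_2z_i-L_2\bar z)_{i}\big).
\]
Let $r$ be the least number with $\Pr(\Psi(y)>r)\le\delta$. The proposed estimator is
\begin{equation}\label{eq:est}
g_\delta(z)=\begin{cases}K\bar z,&\Psi(z)\le r,\\ \hat x_H(z),&\Psi(z)>r.\end{cases}
\end{equation}
It is $\delta$-recovering by construction. The matrices and thresholds depend on $k$ but not on the data, so they can be prepared offline. The online fusion is polynomial in $m$, $n$ and $\abs\Dir$.

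\section{Robust Analysis}\label{sec:robust}

This section bounds the error of \eqref{eq:est} for each realization of the noise. We begin with the linear part of the design. Completing the square gives, for every $L$ and $\sigma>0$,
\begin{equation}\label{eq:square}
(B-LH)(B-LH)\tp+\sigma LL\tp=P_\sigma+(L-K_\sigma)(HH\tp+\sigma I)(L-K_\sigma)\tp .
\end{equation}
In particular,
\begin{gather}
u\tp P_\sigma u=\min_\ell\ \norm{B\tp u-H\tp\ell}^2+\sigma\norm\ell^2,\quad\text{attained only at }\ell=K_\sigma\tp u,\label{eq:row}\\
\norm{B-LH}_F^2+\norm L_F^2/m=\tr P+\norm{\Delta(L)}_F^2.\label{eq:trace}
\end{gather}
Two estimates of $\gamma$ will be used:
\begin{equation}\label{eq:gamma}
\gamma\ge2\alpha,\qquad\text{and}\qquad \log(2\ee m/s)\lesssim\gamma^2\ \text{ if }\alpha>1/16 .
\end{equation}
The first holds because $\Phi'\le1/2$. The second follows from $s/(2m)=1-\Phi(\gamma)\ge\Phi'(\gamma+1)$ and $\gamma\ge1/8$. Finally, $\lambda^2=\log(\ee+\nu)+\alpha\nu$ and $m\tau=\lambda^2/\nu$, so
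\begin{equation}\label{eq:regimes}
m\tau\le2\ \text{ if }\nu\ge1,\qquad\qquad \eta^2\le2\alpha^2\le\gamma^2\ \text{ if }\nu<1 .
\end{equation}

\begin{proposition}\label{prop:lin}
Let $J(L)=\norm{B-LH}_F^2+\norm L_F^2/s+\gamma^2\norm L^2$. Then:
\begin{enumerate}
\item $J(L_1)=\min_LJ(L)=V$, and $\tr P+\norm{\Delta(L_1)}_F^2\le V$.
\item $T=\max\{\norm{Kh}^2: h\tp S^{-1}h/t+\norm h^2/\eta^2\le1\}$, and
\[
\frac{\eta^2\norm K^2}{1+m\tau}\le T\le\eta^2\norm K^2 .
\]
\item $\norm{B-L_2H}_F^2+\norm{L_2}_F^2/m+\norm{\Delta(L_2)}_F^2+t\norm{\Delta(L_2)}^2+\eta^2\norm{L_2}^2\lesssim V+T$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) We have $J(L)=\max_\Omega f(L,\Omega)$, where $\Omega\succeq0$, $\tr\Omega=\gamma^2$ and
\[
f(L,\Omega)=\norm{B-LH}_F^2+\norm L_F^2/s+\tr(\Omega LL\tp).
\]
If $\Omega=\sum_j\sigma_ju_ju_j\tp$ is a spectral decomposition, then $f$ is a sum of $n$ objectives of the form \eqref{eq:row} in the separate variables $L\tp u_j$. Hence $\min_Lf=\sum_ju_j\tp P_{1/s+\sigma_j}u_j$, attained only at $\sum_ju_ju_j\tp K_{1/s+\sigma_j}$. The function $f$ is convex in $L$ and affine in $\Omega$, and $\Omega$ ranges over a compact convex set. The minimax theorem gives $\inf J=V$. The coercive function $J$ has a minimizer, which forms a saddle point with any maximizing $\Omega$ and therefore equals $L_1$. The second claim follows from \eqref{eq:trace} and $s\le m$.

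(ii) Since $BH\tp=KS$,
\begin{equation}\label{eq:gap}
P_{1/m+\tau}-P=KS\big(S^{-1}-(S+\tau I)^{-1}\big)SK\tp=K(S^{-1}+I/\tau)^{-1}K\tp .
\end{equation}
Thus $T=\norm{K(S^{-1}/t+I/\eta^2)^{-1}K\tp}$, which is the stated maximum. Because $S\succeq I/m$, the eigenvalues of $(S^{-1}+I/\tau)^{-1}$ lie between $\tau/(1+m\tau)$ and $\tau$. This gives the two inequalities.

(iii) By \eqref{eq:trace} and (i), it suffices to bound the last three terms. If $\nu\ge1$, then $\Delta(L_2)=0$, and $\eta^2\norm K^2\le3T$ by (ii) and \eqref{eq:regimes}.

Let $\nu<1$ and $L'=K_{1/m+\tau}$. Applying \eqref{eq:square} to $L'$ with $\sigma=1/m$ and with $\sigma=1/m+\tau$ gives
\[
\Delta(L')\Delta(L')\tp+\tau L'(L')\tp=P_{1/m+\tau}-P .
\]
Hence $t\norm{\Delta(L')}^2\le T$ and $\eta^2\norm{L'}^2\le T$. By the definition of $\Pi$ and (i), its rank is at most $t$, and $t\norm{(I-\Pi)\Delta(L_1)}^2\le V$. Now $\Delta(L_2)=\Pi\Delta(L')+(I-\Pi)\Delta(L_1)$. The two summands have orthogonal ranges, and so do those of $L_2$. Therefore
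\begin{gather*}
\norm{\Delta(L_2)}_F^2\le t\norm{\Delta(L')}^2+\norm{\Delta(L_1)}_F^2\le T+V,\qquad t\norm{\Delta(L_2)}^2\le T+V,\\
\eta^2\norm{L_2}^2\le T+\gamma^2\norm{L_1}^2\le T+V.\qedhere
\end{gather*}
\end{proof}

\begin{remark}[Recursive implementation]
The noise levels in $L_1$ depend on $k$, but they can be taken from a fixed grid. Round each level $\sigma=1/s+\sigma_j$ up to the next number $\sigma'$ of the form $(1+n^{-1/2})^i/s$, and call the resulting matrix $\tilde L_1$. The vector $\ell=K_\sigma\tp u_j$ changes by $(\sigma-\sigma')(HH\tp+\sigma'I)^{-1}\ell$, which has norm at most $n^{-1/2}\norm\ell$. So $\norm{\tilde L_1-L_1}\le n^{-1/2}\norm{L_1}_F\le\norm{L_1}$. Also $P_{\sigma'}\preceq2P_\sigma$ by \eqref{eq:row}. Hence $J(\tilde L_1)\le6V$. Our upper bounds use only $J(L_1)\lesssim V$, so they hold with $\tilde L_1$ in place of $L_1$. Since $\gamma^2\le2\log(m/s)$, it suffices for each sensor to run $O(\sqrt n\log m)$ Kalman filters, and it need not store its record.
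\end{remark}

The next lemma is deterministic. Its last part explains the test in \eqref{eq:est}: a point around which the received data look centered cannot be far from the center of the honest data.

\begin{lemma}\label{lem:huber}
Let $\rho>0$, and let $u,u'\in\mathbb R^m$ differ in at most $p'$ entries, where $0\le p'<m/2$.
\begin{enumerate}
\item With $j=\lceil m/2-p'\rceil$, we have $\abs{\mu_\rho(u')}\le\rho+\max_{\abs{\mathcal J}=j}\big|\frac1j\sum_{i\in\mathcal J}u_i\big|$.
\item If $p'\le m/16$, then $\abs{\mu_\rho(u')}\le14d_\rho(u)+4p'\rho/m$.
\item Every $\theta\in\mathbb R$ satisfies $\abs\theta\le14d_\rho(u)+14d_\rho(u'-\theta\mathbf 1)+8p'\rho/m$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\mu=\mu_\rho(u')$ and $d=d_\rho(u)$.

(i) In the equation $\sum_i\psi_\rho(u_i'-\mu)=0$, an entry below $\mu-\rho$ contributes $-\rho$, and any other entry contributes at most $\rho$. So at least $m/2$ entries of $u'$, and hence at least $j$ entries of $u$, are $\ge\mu-\rho$. Averaging $j$ of them bounds $\mu$ from above. The lower bound is symmetric.

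(ii) Let $f(\theta)=\frac1m\sum_i\psi_\rho(u_i-\theta)$. Then $\abs{f(0)}\le d$ and $\abs{f(\mu)}\le2p'\rho/m\le\rho/8$.

Suppose $d<\rho/8$. Then $\frac1m\sum_i\abs{u_i}<\rho/4$, so at least half of the entries lie in $[-\rho/2,\rho/2]$. All terms of $f$ are nonincreasing, and the terms of these entries have slope $-1/m$ on $[-\rho/2,\rho/2]$. Hence $\abs{f(\mu)-f(0)}\ge\frac12\min(\abs\mu,\rho/2)$. The left side is less than $\rho/4$, so $\abs\mu\le2\abs{f(\mu)-f(0)}\le2d+4p'\rho/m$.

Suppose $d\ge\rho/8$. Since $j\ge m/3$, part (i) gives $\abs\mu\le\rho+\frac3m\sum_i\abs{u_i}\le\rho+3(\rho/8+d)\le14d$.

(iii) If $p'\le m/16$, write $\abs\theta\le\abs\mu+\abs{\mu_\rho(u'-\theta\mathbf 1)}$ and apply (ii) twice, the second time with no changed entries. Otherwise, average the inequality $\abs\theta\le\abs{u_i}+\abs{u_i'-\theta}$ over the more than $m/2$ indices with $u_i=u_i'$. This gives $\abs\theta\le2d+2d_\rho(u'-\theta\mathbf 1)+\rho/2$, and $\rho/2\le8p'\rho/m$.
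\end{proof}

Write $L\varepsilon=(L\varepsilon_1,\dots,L\varepsilon_m)$. Let $M(e)$ be the largest norm of an average of $\lceil s/2\rceil$ of the vectors $e_1,\dots,e_m$. Define
\[
U_1=\begin{cases}14\Lambda_{\rho_1}(L_1\varepsilon)+4\alpha\rho_1,&\alpha\le1/16,\\ \rho_1+M(L_1\varepsilon),&\alpha>1/16,\end{cases}
\qquad
U_2=14\Lambda_{\rho_2}(L_2\varepsilon)+8\alpha\rho_2+15r .
\]
Neither quantity depends on the attack.

\begin{theorem}[Sufficient condition]\label{thm:suff}
If $2p<m$, then $g_\delta$ is robust. More precisely, for all $\xi,\varepsilon$ and all $z\in\Att(y)$,
\begin{align}
\norm{\hat x_H(z)-x}&\le\norm{(B-L_1H)\xi}+2\kappa U_1,\label{eq:path1}\\
\norm{K\bar z-x}&\le\norm{(B-L_2H)\xi}+\kappa U_2\qquad\text{whenever }\Psi(z)\le r.\label{eq:path2}
\end{align}
\end{theorem}

\begin{proof}
Each inequality is immediate if its matrix $L_1$ or $L_2$ is zero, so assume otherwise.

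Let $c=L_1H\xi$, and let $\mu_v$ be the Huber location in \eqref{eq:lp}. The numbers $v\tp(L_1z_i-c)$ differ from $v\tp L_1\varepsilon_i$ for at most $p$ indices. Lemma~\ref{lem:huber}(i) and (ii) give $\abs{\mu_v-v\tp c}\le U_1$ for all $v\in\Dir$. By optimality, $\abs{\mu_v-v\tp\hat x_H}\le U_1$ for all $v$ too. Thus $\norm{\hat x_H-c}\le2\kappa U_1$, which proves \eqref{eq:path1}.

Now let $c=L_2H\xi$ and $\Psi(z)\le r$. Apply Lemma~\ref{lem:huber}(iii) with $u_i=v\tp L_2\varepsilon_i$, $u_i'=v\tp(L_2z_i-c)$ and $\theta=v\tp(L_2\bar z-c)$. The test guarantees $d_{\rho_2}(u'-\theta\mathbf 1)\le r$, so $\norm{L_2\bar z-c}\le\kappa(U_2-r)$. It also guarantees $\norm{K\bar z-L_2\bar z}\le r$, and \eqref{eq:path2} follows.

Every $y$ has the form \eqref{eq:model}, for instance with $\xi=0$. So $g_\delta$ is bounded on each set $\Att(y)$.
\end{proof}

The proof does not use that the three vectors from a compromised sensor come from a common record $z_i$. The upper bounds therefore remain valid if the attacker overwrites the transmitted local estimates directly, as in~\cite{HMX}.

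For the converse we use a two-point inequality. Suppose $(x,y)$ and $(x',y')$ are defined on one probability space and each has the law \eqref{eq:model}. Let $\mathcal E$ be the event that $y$ and $y'$ differ in at most $2p$ sensors. On $\mathcal E$ there is a $z\in\Att(y)\cap\Att(y')$, and $\norm{g(z)-x}^2+\norm{g(z)-x'}^2\ge\frac12\norm{x-x'}^2$. Hence
\begin{equation}\label{eq:two}
\Risk(g)\ge\tfrac14\,\E\big[\norm{x-x'}^2\mathbf 1_{\mathcal E}\big].
\end{equation}
The next statement is the sample size reduction of~\cite{PN} in our setting.

\begin{theorem}[Necessary condition]\label{thm:nec}
Let $g$ be any estimator. If $2p\ge m$, then $\Risk(g)\ge\frac12\E\norm x^2$, which is half the risk of ignoring all data. If $2p<m$, then $\Risk(g)\ge\frac12\tr P_{1/s}$.
\end{theorem}

\begin{proof}
Let the two copies share their first $(m-2p)_+$ records and be conditionally independent given those records. Then $\mathcal E$ always holds, and $\E\norm{x-x'}^2$ is twice the minimum mean square error from the shared records. Apply \eqref{eq:two}.
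\end{proof}

\section{Performance Analysis}\label{sec:perf}

We now turn the bounds of Theorem~\ref{thm:suff} into mean square errors and show that no estimator has a risk of smaller order. Two standard facts are needed.

The first is the Maurey--Pisier inequality~\cite[Theorem~2.2]{Pisier}. For a Lipschitz function $F$ of a standard Gaussian vector and $q\ge2$,
\begin{equation}\label{eq:pisier}
\norm{F-\E F}_{L^q}\lesssim\sqrt q\,\norm{\nabla F}_{L^q}.
\end{equation}
For the second, let $e_i=L\varepsilon_i$ and $b=\norm L_F/\sqrt m$, so that $\E\norm{\bar e}\le b$. For a $1$-Lipschitz $f:\mathbb R\to\mathbb R$, symmetrization and the contraction principle~\cite[Chapters~4 and~6]{LT} give
\begin{equation}\label{eq:contr}
\E\max_{v\in\Dir}\frac1m\sum_if(v\tp e_i)\le\max_{v\in\Dir}\E f(v\tp e_1)+2b .
\end{equation}
If $e_i$ is replaced by $\tilde e_i=e_i-\bar e$ on the left, the bound holds with $3b$ in place of $2b$.

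\subsection{Without attacks}
The main task is to bound the threshold $r$. A direct use of Lipschitz concentration would leave a term $\norm{L_2}\sqrt{t/m}$, which is too large when $\nu$ is large and $\alpha$ is small. Part (iii) below removes this term by using the fact that few residuals are clipped.

\begin{lemma}\label{lem:mom}
Let $L\ne0$, $a=\norm L$ and $q\ge2$, with $e$, $\tilde e$ and $b$ as above.
\begin{enumerate}
\item If $\rho\ge8a$, then $\norm{\Lambda_\rho(e)}_{L^q}\lesssim\sqrt q\,b$.
\item If $\alpha>1/16$, then $\norm{M(e)}_{L^q}\lesssim\sqrt q\,\norm L_F/\sqrt s+\gamma a$.
\item If $\rho=16\lambda a$ and $q=t+2$, then $\norm{\Lambda_\rho(\tilde e)}_{L^q}\lesssim b+\eta a$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put
\[
F_1(e)=\max_{v\in\Dir}\frac1m\sum_i\psi_\rho(v\tp e_i),\qquad F_2(e)=\max_{v\in\Dir}\frac1m\sum_i\abs{v\tp e_i}.
\]
Since $\Dir=-\Dir$, we have $F_1\ge0$ and $\Lambda_\rho\le F_1+(F_2-\rho/8)_+$. The linear maps $\varepsilon\mapsto(v\tp e_i)_i$ and $\varepsilon\mapsto(v\tp\tilde e_i)_i$ have norm at most $a$. So $F_1$ and $F_2$, evaluated at $e$ or at $\tilde e$, are Lipschitz in $\varepsilon$ with constant $a/\sqrt m\le b$.

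(i) By \eqref{eq:contr}, $\E F_1(e)\le2b$ and $\E F_2(e)\le a+2b\le\rho/8+2b$. Apply \eqref{eq:pisier}.

(ii) Let $j=\lceil s/2\rceil$ and $N=\binom mj$. By \eqref{eq:gamma}, $\log N\le j\log(\ee m/j)\lesssim j\gamma^2$. The variable $M(e)$ is a maximum of $N$ functions $F_{\mathcal J}$, each of which is $a/\sqrt j$-Lipschitz and has mean at most $\norm L_F/\sqrt j$. With $q'=q+\log N$, \eqref{eq:pisier} gives
\[
\Big\|\max_{\mathcal J}\abs{F_{\mathcal J}-\E F_{\mathcal J}}\Big\|_{L^q}\le N^{1/q'}\max_{\mathcal J}\norm{F_{\mathcal J}-\E F_{\mathcal J}}_{L^{q'}}\lesssim a\sqrt{q'/j}\lesssim a\sqrt{q/s}+\gamma a .
\]

(iii) Evaluate $F_1,F_2$ at $\tilde e$. We have $q\le4t$, since $t\ge\log2$. Moreover $\lambda^2\ge t/p$ gives
\begin{equation}\label{eq:key}
\frac{ta^2}{m\rho}\le\alpha\rho=16\eta a .
\end{equation}
Let $X=\abs{F_2-\E F_2}$. Since $\E F_2\le a+3b$ and $a\le\rho/16$,
\[
(F_2-\rho/8)_+\le3b+(X-\rho/16)_+\le3b+4X^2/\rho .
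\]
By \eqref{eq:pisier}, $\norm{X^2}_{L^q}\lesssim ta^2/m$. With \eqref{eq:key}, this gives $\norm{(F_2-\rho/8)_+}_{L^q}\lesssim b+\eta a$.

It remains to treat $F_1$, whose mean is at most $3b$. Because $\sum_i\tilde e_i=0$,
\[
F_1=\max_{v\in\Dir}\frac1m\sum_i\big(\psi_\rho(v\tp\tilde e_i)-v\tp\tilde e_i\big).
\]
The function $\psi_\rho(\theta)-\theta$ has slope $0$ for $\abs\theta<\rho$ and slope $-1$ for $\abs\theta>\rho$. Near almost every $\varepsilon$, the piecewise linear function $F_1$ agrees with one of the functions in the maximum. Hence, almost everywhere,
\[
\norm{\nabla F_1}^2\le\frac{a^2}{m^2}\max_{v\in\Dir}\#\{i:\abs{v\tp\tilde e_i}>\rho\}\le\frac{a^2G^2}{m^2},
\qquad G=\max_{v\in\Dir}\Big(\sum_i\omega(v\tp\tilde e_i)^2\Big)^{1/2},
\]
where $\omega(\theta)=\min\{1,(2\abs\theta/\rho-1)_+\}$. The function $\omega^2$ is $4/\rho$-Lipschitz, and
\[
\E\,\omega(v\tp e_1)^2\le\Pr(\abs{v\tp e_1}>8\lambda a)\le2\ee^{-32\lambda^2}\le2/\nu .
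\]
So \eqref{eq:contr} gives $\E G^2\le2p^2/t+12mb/\rho$. Since $G$ is $2a/\rho$-Lipschitz in $\varepsilon$, \eqref{eq:pisier} gives
\[
\norm G_{L^q}^2\lesssim\frac{p^2}t+\frac{mb}\rho+\frac{ta^2}{\rho^2}.
\]
Applying \eqref{eq:pisier} once more, now to $F_1$, and using \eqref{eq:key}, we obtain
\[
\norm{F_1-\E F_1}_{L^q}^2\lesssim\frac{ta^2}{m^2}\norm G_{L^q}^2\lesssim\alpha^2a^2+b\,\frac{ta^2}{m\rho}+\Big(\frac{ta^2}{m\rho}\Big)^2\lesssim(b+\eta a)^2.\qedhere
\]
\end{proof}

Combining \eqref{eq:path1}, Lemma~\ref{lem:mom}(i) and (ii), \eqref{eq:gamma} and $J(L_1)=V$, we get for every $q\ge2$
\begin{equation}\label{eq:fallback}
\Big\|\sup_{z\in\Att(y)}\norm{\hat x_H(z)-x}\Big\|_{L^q}\lesssim\kappa\sqrt{qV}.
\end{equation}

\begin{theorem}\label{thm:clean}
The threshold satisfies $r^2\lesssim V+T$. When there is no attack, $g_\delta$ equals the Kalman estimate with probability at least $1-\delta$, and
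\[
\E\norm{g_\delta(y)-x}^2-\tr P\lesssim\kappa^2\,\delta\log(1/\delta)\,V .
\]
\end{theorem}

\begin{proof}
Let $q=t+2$. The vector $(K-L_2)\bar y$ is centered Gaussian with covariance $\Delta(L_2)\Delta(L_2)\tp$, and $y_i-\bar y=\varepsilon_i-\bar\varepsilon$. By \eqref{eq:pisier}, Lemma~\ref{lem:mom}(iii) and Proposition~\ref{prop:lin}(iii),
\[
\norm{\Psi(y)}_{L^q}\lesssim\norm{\Delta(L_2)}_F+\sqrt t\,\norm{\Delta(L_2)}+\frac{\norm{L_2}_F}{\sqrt m}+\eta\norm{L_2}\lesssim\sqrt{V+T}.
\]
Since $\ee^{-q}\le\delta$, Markov's inequality gives $r\le\ee\norm{\Psi(y)}_{L^q}$.

As $K\bar y=\E[x\mid y]$, the excess error equals $\E[\norm{\hat x_H(y)-K\bar y}^2\mathbf 1_{\Psi(y)>r}]$. By H\"older's inequality this is at most $\norm{\hat x_H(y)-K\bar y}_{L^{2q}}^2\,\delta^{1-1/q}$. The first factor is $\lesssim\kappa^2tV$ by \eqref{eq:fallback} and $\tr P\le V$. The second is at most $\ee\delta$.
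\end{proof}

\subsection{Under attacks}
The lower bounds use maximal couplings. The laws $\mathcal N(c,I)$ and $\mathcal N(c+h,I)$ can be coupled so that the two samples differ with probability $2\Phi(\norm h/2)-1$. If $\norm h\le2\gamma$, this probability is at most $2p/m$. A binomial law with integer mean has that mean as its median~\cite{KB}. So, for $m$ independent such pairs,
\begin{equation}\label{eq:couple}
\norm h\le2\gamma\quad\Longrightarrow\quad\Pr(\text{at most $2p$ pairs differ})\ge\tfrac12 .
\end{equation}

\begin{lemma}\label{lem:V}
Every estimator satisfies $V\le50\,\Risk(g)$.
\end{lemma}

\begin{proof}
Let $V_0=\min_L(\norm{B-LH}_F^2+\gamma^2\norm L^2)$. The right side of \eqref{eq:row} defines a nonnegative concave function $f_u(\sigma)$ on $[0,\infty)$, and such a function is subadditive. Choosing $\ell=L\tp u_j$ shows that $\sum_jf_{u_j}(\sigma_j)\le V_0$ for all $(u_j,\sigma_j)$ allowed in \eqref{eq:VT}. Hence $V\le\tr P_{1/s}+V_0$. By Theorem~\ref{thm:nec}, it remains to prove $V_0\le48\Risk(g)$.

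The maximum of $\tr(LWL\tp)$ over $W\succeq0$ with $\tr W=\gamma^2/6$ is $\gamma^2\norm L^2/6$. By the minimax theorem, some such $W$ satisfies
\[
\inf_L\big(\norm{B-LH}_F^2+\tr(LWL\tp)\big)\ge V_0/6 .
\]
The left side is the minimum mean square error of $x$ given $H\xi+\zeta$, where $\zeta\sim\mathcal N(0,W)$ is independent of $\xi$. Let $\xi'$ be a conditionally independent copy of $\xi$ given this observation. Put $X=\norm{B(\xi-\xi')}$ and $D=\norm{H(\xi-\xi')}$. Then $\E X^2\ge V_0/3$. Likewise $\E D^2$ is twice the minimum mean square error of $H\xi$, so $\E D^2\le2\tr W=\gamma^2/3$ and $\Pr(D>2\gamma)\le1/12$. As $\xi-\xi'$ is centered Gaussian, $\E X^4\le3(\E X^2)^2$. The Cauchy--Schwarz inequality gives $\E[X^2\mathbf 1_{D>2\gamma}]\le\frac12\E X^2$.

Given $(\xi,\xi')$, couple $y_i\sim\mathcal N(H\xi,I)$ and $y_i'\sim\mathcal N(H\xi',I)$ maximally and independently over $i$. By \eqref{eq:two} and \eqref{eq:couple},
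\[
\Risk(g)\ge\tfrac18\E[X^2\mathbf 1_{D\le2\gamma}]\ge\tfrac1{16}\E X^2\ge V_0/48 .\qedhere
\]
\end{proof}

The next lemma uses the recovery requirement. An estimator that rarely rejects honest data must also accept data whose law is moderately different, and on such data it follows the Kalman filter.

\begin{lemma}\label{lem:T}
Every $\delta$-recovering estimator satisfies $T\le972\,\Risk(g)$.
\end{lemma}

\begin{proof}
We construct a fixed vector $h$ and a random $z$, jointly with $(x,y)$, such that
\begin{enumerate}[label=(\alph*)]
\item $K\bar z-Kh-x$ has the same law as $K\bar y-x$;
\item with probability at least $0.15$, both $z\in\Att(y)$ and $g(z)=K\bar z$.
\end{enumerate}
On the event in (b), $\norm{Kh}\le\norm{g(z)-x}+\norm{K\bar z-Kh-x}$. Taking $L^2$ norms over that event gives $\sqrt{0.15}\,\norm{Kh}\le\sqrt{\Risk(g)}+\sqrt{\tr P}\le2\sqrt{\Risk(g)}$. Hence
\begin{equation}\label{eq:Kh}
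\norm{Kh}^2\le27\,\Risk(g).
\end{equation}
To verify (b), note that if the law of $z$ has density $\mathcal L$ with respect to that of $y$, and $\E\mathcal L(y)^2\le\ee^{ct}$ with $c<1$, then by Cauchy--Schwarz
\begin{equation}\label{eq:change}
\Pr(g(z)\ne K\bar z)\le(\delta\ee^{ct})^{1/2}\le2^{-(1-c)/2}.
\end{equation}

\emph{Case $\nu\ge1$: a shift of $p$ random sensors.} Let $v_0$ be a unit vector with $\norm{Kv_0}=\norm K$, and define $\beta>0$ by
\[
\beta^2=\log\Big(1+\frac{\ee^{t/(2p)}-1}\alpha\Big).
\]
Choose a uniformly random set $\mathcal I$ of $p$ sensors, independent of $(\xi,y)$. Put $z_i=y_i+\beta v_0\mathbf 1_{i\in\mathcal I}$ and $h=\alpha\beta v_0$. Then (a) holds, and $z\in\Att(y)$ always. Let $\mathcal I'$ be an independent copy of $\mathcal I$. The density of $(\xi,z)$ with respect to $(\xi,y)$ has second moment
\[
\E\exp(\beta^2\abs{\mathcal I\cap\mathcal I'})\le\big(1+\alpha(\ee^{\beta^2}-1)\big)^p=\ee^{t/2}.
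\]
Here we used that the moment generating function of a hypergeometric law is at most that of the corresponding binomial law~\cite[Theorem~4]{Hoeffding}. Discarding $\xi$ does not increase the second moment. So \eqref{eq:change} gives (b), because $1-2^{-1/4}>0.15$.

Finally, $\beta^2\ge t/(2p)$, and $\beta^2\ge\log(1+\nu/2)\ge\frac14\log(\ee+\nu)$ for $\nu\ge1$. Thus $\lambda^2\le6\beta^2$, and Proposition~\ref{prop:lin}(ii) gives $T\le\eta^2\norm K^2\le6\norm{Kh}^2$.

\emph{Case $\nu<1$: an apparent shift of all sensors.} Let $h_0$ be a maximizer in Proposition~\ref{prop:lin}(ii), and put $h=h_0/6$. By \eqref{eq:regimes},
\[
T=36\norm{Kh}^2,\qquad \norm h\le\sqrt2\,\alpha/6,\qquad h\tp S^{-1}h\le t/36 .
\]
Given $\xi$, couple $y_i\sim\mathcal N(H\xi,I)$ and $z_i\sim\mathcal N(H\xi+h,I)$ maximally and independently over $i$. Then (a) holds. Each pair differs with probability at most $\norm h/\sqrt{2\pi}\le\alpha/10$, so $\Pr(z\notin\Att(y))\le0.1$ by Markov's inequality.

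The law of $z$ is that of $(y_i+h)_i$. This shift moves $\bar y\sim\mathcal N(0,S)$ by $h$ and leaves the residuals $y_i-\bar y$, which are independent of $\bar y$, unchanged. Hence $\E\mathcal L(y)^2=\exp(h\tp S^{-1}h)\le\ee^{t/36}$. By \eqref{eq:change}, $\Pr(g(z)\ne K\bar z)\le2^{-35/72}<0.75$, and (b) follows.

In both cases \eqref{eq:Kh} completes the proof.
\end{proof}

We can now state the main result.

\begin{theorem}[Optimal tradeoff]\label{thm:main}
There is a universal constant $c_0$ with the following property. For every system of Section~\ref{sec:setup}, every time $k$, all $1\le p<m/2$ and all $0<\delta\le1/2$, the estimator $g_\delta$ is robust and $\delta$-recovering, and
\[
2^{-10}(V+T)\le\Risk^*(\delta)\le\Risk(g_\delta)\le c_0\kappa^2(V+T).
\]
In particular, the choice $\kappa=2$ gives $\Risk^*(\delta)\asymp V+T$. Without the recovery requirement, $\inf_g\Risk(g)\asymp V$.
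\end{theorem}

\begin{proof}
Robustness is Theorem~\ref{thm:suff}. The lower bound follows by adding Lemmas~\ref{lem:V} and~\ref{lem:T}.

For the upper bound, $g_\delta(z)$ is either $\hat x_H(z)$, or $K\bar z$ with $\Psi(z)\le r$. By \eqref{eq:fallback}, \eqref{eq:path2}, Lemma~\ref{lem:mom}(i) and $\alpha\rho_2=16\eta\norm{L_2}$,
\[
\Risk(g_\delta)\lesssim\kappa^2\Big(V+\norm{B-L_2H}_F^2+\frac{\norm{L_2}_F^2}m+\eta^2\norm{L_2}^2+r^2\Big).
\]
Proposition~\ref{prop:lin}(iii) and Theorem~\ref{thm:clean} bound the bracket by a universal multiple of $V+T$.

For the last claim, \eqref{eq:gamma}, \eqref{eq:regimes} and $t\ge\log2$ give $1/m+\tau\le3(1/s+\gamma^2)$. By \eqref{eq:row}, $P_\sigma$ is nondecreasing in $\sigma$ and $P_{3\sigma}\preceq3P_\sigma$. Hence
\begin{equation}\label{eq:TV}
T\le3t\,\norm{P_{1/s+\gamma^2}}\le3tV .
\end{equation}
Take $\delta=1/2$ and $\kappa=2$, and compare with Lemma~\ref{lem:V}.
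\end{proof}

\begin{remark}
By \eqref{eq:TV}, recovery with any fixed probability below one costs only a constant factor. The tradeoff changes form at $\log(1/\delta)=p^2/m$. Below this value $\eta\asymp\alpha$, and $T$ is governed by a Kalman filter tuned to a larger noise level. Above it, Proposition~\ref{prop:lin}(ii) and \eqref{eq:regimes} give
\[
T\asymp\norm K^2\Big[\frac{p^2}{m^2}\log\Big(\ee+\frac{m\log(1/\delta)}{p^2}\Big)+\frac{p\log(1/\delta)}{m^2}\Big].
\]
\end{remark}

\section{Comparison with Earlier Estimators}\label{sec:example}

We compare the estimators by an exact calculation. Call $g$ a \emph{Kalman fusion rule} if $g(z)=f(Kz_1,\dots,Kz_m)$, where $f$ is translation invariant: adding a vector to all arguments adds that vector to the value. With ties broken in a translation invariant way, this class contains the estimator of~\cite{HMX} for every penalty parameter. It also contains that of~\cite{LNTMJ} for identical, synchronously sampled sensors, and any multivariate median or trimmed mean of the same local estimates.

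\begin{proposition}\label{prop:fusion}
Every Kalman fusion rule satisfies $\Risk(g)\ge\frac12\gamma^2\norm K^2$, whether or not it recovers the Kalman filter.
\end{proposition}

\begin{proof}
Write $z_i=H\xi+z_i'$. Then $z'$ ranges over $\Att(\varepsilon)$, and $g(z)-x=g(z')+(KH-B)\xi$. Since $\xi$ is centered and independent of $\varepsilon$, Jensen's inequality gives
\[
\Risk(g)\ge\Risk_0:=\E\sup_{z'\in\Att(\varepsilon)}\norm{g(z')}^2 .
\]
By invariance, $\Risk_0$ is also the risk of $g$ for the target $Kh$ when the records are $h+\varepsilon_i$, for any fixed $h$. Choose $h$ with $\norm h=2\gamma$ and $\norm{Kh}=2\gamma\norm K$. The argument for \eqref{eq:two}, applied to the targets $0$ and $Kh$ with the coupling \eqref{eq:couple}, gives $\Risk_0\ge\norm{Kh}^2/8$.
\end{proof}

Consider a slowly drifting scalar state, with a quarter of the sensors compromised:
\[
A=C=R=1,\qquad Q=1/m,\qquad m=4p .
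\]
As $k\to\infty$, the Riccati recursion gives
\[
P_\sigma\to\frac{\sqrt{1+4m\sigma}-1}{2m}.
\]
The statements below hold for all sufficiently large $k$.

Identity \eqref{eq:gap} is valid for any positive value of $\tau$. With the value $1/m$ it gives $\norm K^2\ge m(P_{2/m}-P_{1/m})$, and the right side tends to $(3-\sqrt5)/2>0.38$. Also $\gamma^2=\Phi^{-1}(3/4)^2>0.45$. By Proposition~\ref{prop:fusion}, every Kalman fusion rule has risk at least $1/12$.

On the other hand, $V=P_{2/m+\gamma^2}\asymp m^{-1/2}$. For $\log2\le t\le m$ we have $\eta\asymp1$ and $m\tau\asymp m/t$, so
\[
T\asymp\frac tm\big(\sqrt{5+4m\tau}-\sqrt5\big)\asymp\sqrt{t/m}.
\]
Theorem~\ref{thm:main} with $\Dir=\{\pm1\}$ yields Table~\ref{tab}.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|}
\hline
Estimator & Risk under attack\\
\hline
Kalman filter & $\infty$\\
Any Kalman fusion rule, including~\cite{HMX} & $\ge1/12$\\
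The estimator $g_\delta$ & $\lesssim\sqrt{\log(1/\delta)/m}$\\
Any $\delta$-recovering estimator & $\gtrsim\sqrt{\log(1/\delta)/m}$\\
\hline
\end{tabular}
\caption{Steady-state risks in the scalar example, for $\ee^{-m}\le\delta\le1/2$.}\label{tab}
\end{table}

For instance, with $\delta=1/m$ the risk of $g_\delta$ is $O(\sqrt{(\log m)/m})$. By Theorem~\ref{thm:clean}, its error without attack is within a factor $1+O((\log m)/\sqrt m)$ of the Kalman error. The earlier estimators lose because their local filters are tuned for an average of $m$ honest sensors. Each such filter has a short memory and a noise of order one, within which the attacker can hide. No translation invariant fusion rule can repair this afterwards.

\section{Concluding Remarks}\label{sec:end}

For homogeneous sensors and $1\le p<m/2$, we have determined, up to universal constants, the least mean square error under sparse attacks that is compatible with recovering the Kalman filter with a given probability of at least one half. The optimal order is attained by testing the Kalman estimate against one set of retuned local filters and falling back on a Huber fusion of another. The result has three limitations. The constants are not sharp. The lower bounds rely on an attacker who sees the whole record, and smaller errors may be possible against a causal one. The dimension-free constant uses exponentially many directions in $n$, while for the coordinate directions we prove optimality only within a factor of order $n$. The corresponding tradeoff for heterogeneous sensors is not treated here.

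\begin{thebibliography}{99}
\small
\bibitem{HMX} D.~Han, Y.~Mo and L.~Xie, ``Robust state estimation against sparse integrity attacks,'' arXiv:1601.04180, 2016.
\bibitem{HMX2} D.~Han, Y.~Mo and L.~Xie, ``Convex optimization based state estimation against sparse integrity attacks,'' arXiv:1511.07218, 2015.
\bibitem{LMG} X.~Liu, Y.~Mo and E.~Garone, ``Local decomposition of Kalman filters and its application for secure state estimation,'' \emph{IEEE Trans. Automat. Control}, vol.~66, 2021.
\bibitem{LM} Z.~Li and Y.~Mo, ``Efficient secure state estimation against sparse integrity attack for system with non-derogatory dynamics,'' preprint, 2021.
\bibitem{LNTMJ} Z.~Li, A.~T.~Nguyen, A.~M.~H.~Teixeira, Y.~Mo and K.~H.~Johansson, ``Secure filtering against spatio-temporal false data attacks under asynchronous sampling,'' arXiv:2411.19765, 2024.
\bibitem{Mishra} S.~Mishra, Y.~Shoukry, N.~Karamchandani, S.~Diggavi and P.~Tabuada, ``Secure state estimation against sensor attacks in the presence of noise,'' arXiv:1510.02462, 2015.
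\bibitem{RMCJ} X.~Ren, Y.~Mo, J.~Chen and K.~H.~Johansson, ``Secure state estimation with Byzantine sensors: A probabilistic approach,'' arXiv:1903.05698, 2019.
\bibitem{RYM} X.~Ren, J.~Yan and Y.~Mo, ``Binary hypothesis testing with Byzantine sensors: Fundamental tradeoff between security and efficiency,'' \emph{IEEE Trans. Signal Process.}, vol.~66, 2018.
\bibitem{Huber} P.~J.~Huber, ``Robust estimation of a location parameter,'' \emph{Ann. Math. Statist.}, vol.~35, 1964.
\bibitem{CGR} M.~Chen, C.~Gao and Z.~Ren, ``Robust covariance and scatter matrix estimation under Huber's contamination model,'' \emph{Ann. Statist.}, vol.~46, 2018.
\bibitem{MZ} A.~Minasyan and N.~Zhivotovskiy, ``Statistically optimal robust mean and covariance estimation for anisotropic Gaussians,'' arXiv:2301.09024, 2023.
\bibitem{PN} T.~Peng and M.~Neykov, ``Minimax rates for robust Gaussian mean estimation near the breakdown point under constraints,'' arXiv:2610.36283, 2026.
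\bibitem{Hammami} A.~Hammami, ``Minimax robust mean estimation under anisotropic Gaussian noise and star-shaped constraints,'' arXiv:2612.01712, 2026.
\bibitem{CDMM} S.~Chen, J.~Ding, M.~Majid and W.~McKelvie, ``Computation-utility-privacy tradeoffs in Bayesian estimation,'' arXiv:2603.18254, 2026.
\bibitem{IKMS} V.~Iverson, G.~Kamath, A.~Mouzakis and A.~Smith, ``Robust statistical estimators with bounded empirical sensitivity,'' arXiv:2605.21860, 2026.
\bibitem{LuM} G.~Lugosi and S.~Mendelson, ``Robust multivariate mean estimation: The optimality of trimmed mean,'' \emph{Ann. Statist.}, vol.~49, 2021.
\bibitem{JN} A.~Juditsky and A.~Nemirovski, ``Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss,'' \emph{Ann. Statist.}, vol.~46, 2018.
\bibitem{ZLHM} T.~Zhang, B.~Lee, H.~Hassani and N.~Matni, ``Adversarial tradeoffs in robust state estimation,'' arXiv:2111.08864, 2021.
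\bibitem{Baraud} Y.~Baraud, ``Non-asymptotic minimax rates of testing in signal detection,'' \emph{Bernoulli}, vol.~8, 2002.
\bibitem{Pisier} G.~Pisier, ``Probabilistic methods in the geometry of Banach spaces,'' in \emph{Probability and Analysis}, Lecture Notes in Math. 1206, Springer, 1986.
\bibitem{LT} M.~Ledoux and M.~Talagrand, \emph{Probability in Banach Spaces}, Springer, 1991.
\bibitem{KB} R.~Kaas and J.~M.~Buhrman, ``Mean, median and mode in binomial distributions,'' \emph{Statist. Neerlandica}, vol.~34, 1980.
\bibitem{Hoeffding} W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, 1963.
\end{thebibliography}

\end{document}
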